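# Unbiased natural gradient updates for Cholesky factor with arbitrary sparsity in Gaussian variational approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural gradient for the Cholesky factor of a Gaussian variational density has a simple closed form when the factor is dense, block diagonal or arrow shaped, but this form fails for typical patterns from meshes and nearest neighbour graphs. We invert the Fisher information for every sparsity pattern and identify exactly when the inverse is a polynomial in the factor. For any factor of order $d$ with at most $k$ off-diagonal entries per column, we then obtain an exactly unbiased natural gradient estimate in $O(dk^3)$ operations. Its second moment in the Fisher norm is at most twice that obtained with the exact inverse, whatever the dimension or conditioning. Randomization is necessary for linear cost: we prove unconditionally that the exact natural gradient can require order $d\log d$ operations, even when $k=2$.

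## 1. Introduction

Gaussian variational approximation replaces an intractable posterior by a normal density chosen to maximize the evidence lower bound. In high dimensions, this density is usually specified through a sparse Cholesky factor of its covariance or precision matrix (Tan and Nott, 2018). A draw and a Euclidean gradient estimate then have cost proportional to the number of nonzero entries. The natural gradient (Amari, 1998) is often a much better search direction, but it involves the inverse Fisher information, and computing it can undo the savings from sparsity.

Tan (2021, Theorem 1) found the natural gradient analytically for a dense Cholesky factor. She extended it to block diagonal factors and, in her Theorem 4, to the arrow pattern of hierarchical models with conditionally independent local variables. Kumar et al. (2025) study the convergence of the dense update. Lin et al. (2021) obtain structured updates when the factor ranges over a matrix group. For banded precision matrices, Adam et al. (2020) use the exponential family structure, and the recursions of Andersen et al. (2013) for the log-determinant Hessian cover chordal patterns.

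The patterns used in spatial statistics and inverse problems, such as those of Vecchia (1988), are usually of none of these types. A chordal completion enlarges the variational family and can add many entries, so approximations are used instead. Nitzler et al. (2026) fit a precision Cholesky factor on a finite element mesh with over $4\times10^5$ unknowns, and keep only the diagonal of the Fisher information for the factor. Among general purpose methods, Salimans and Knowles (2013) invert a Monte Carlo estimate of the Fisher information, and Godichon-Baggioni et al. (2023) estimate its inverse recursively. These two methods are exact in the limit.

We extend Tan's theorems to all sparsity patterns, for both the covariance and the precision matrix. Theorem 1 gives the exact update, and shows that her formula marks a boundary: the inverse Fisher information of the factor is polynomial if and only if the pattern is transitive. Theorem 2, our main result, passes this boundary. It uses $2k+4$ auxiliary Gaussian draws, shared by all columns, to give an exactly unbiased natural gradient estimate with no extra evaluation of the model. Theorem 3 shows that exact evaluation cannot match its cost. To our knowledge, these are the first unbiased natural gradient updates of linear cost for all patterns with bounded column counts, and the first superlinear lower bound for the exact update.

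Several ingredients are known. The block structure of the Fisher information appears in Sun et al. (2009) for a dense Cholesky factor, and in Ay (2020) for Bayesian networks. The inverse Wishart moments are classical (von Rosen, 1988), and the resulting bias correction is used in covariance estimation (Hartlap et al., 2007) and sketching (Dereziński et al., 2021). Sidén et al. (2018) estimate selected covariances of a sparse Gaussian field by simulation. Our lower bound rests on the degree method of Strassen (1973), and its other sources are credited in Section 5.

Section 2 sets out notation, and Section 3 derives the exact updates. Section 4 presents the unbiased updates, with a refinement for hierarchical models and a convergence guarantee. The lower bound is in Section 5, and Section 6 concludes. All proofs are in the supplement.

## 2. Natural gradient in Gaussian variational approximation

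Let $p(y,\theta)$ be the joint density of data $y$ and variables $\theta\in\mathbb R^d$, and let $q_\lambda$ be the $\mathrm N(\mu,\Sigma)$ density. The lower bound is $\mathcal L(\lambda)=\mathrm E_q\{h(\theta)\}$, where $h(\theta)=\log p(y,\theta)-\log q_\lambda(\theta)$. With $F_\lambda$ the Fisher information of $q_\lambda$, the natural gradient and Fisher norm are
$$
\widetilde\nabla_\lambda\mathcal L=F_\lambda^{-1}\nabla_\lambda\mathcal L,\qquad \|u\|_\lambda^2=u^\top F_\lambda u .
$$

We treat $\Sigma=CC^\top$ and $\Sigma^{-1}=TT^\top$ together, writing $L$ for either lower triangular factor. A *pattern* is a collection of sets $P_j\subseteq\{j+1,\dots,d\}$. Column $j$ of $L$ vanishes outside $S_j=\{j\}\cup P_j$, and $L_{jj}\ne0$. We call $P_j$ the *parents* of $j$, and put $k_j=|P_j|$ and $n=d+\sum_jk_j$. Sets used as subscripts select subvectors or submatrices. Thus $l_j=L_{S_j,j}$ holds the free entries of column $j$, and
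$$
\lambda=(\mu^\top,l_1^\top,\dots,l_d^\top)^\top .
$$
A gradient is partitioned in the same way as $g=(g_\mu^\top,g_1^\top,\dots,g_d^\top)^\top$, and $\gamma_j$ denotes $g_j$ without its first entry.

Let $W=(LL^\top)^{-1}$ and $W_j=W_{P_jP_j}$. If $z\sim\mathrm N(0,I_d)$, then $x=L^{-\top}z$ has distribution $\mathrm N(0,W)$. It is found in $O(n)$ operations from
$$
L_{jj}x_j+\sum_{i\in P_j}L_{ij}x_i=z_j,\qquad j=d,\dots,1. \tag{1}
$$

## 3. Natural gradient updates for mean and sparse Cholesky factor

Lemma 1 reduces the inversion of $F_\lambda$ to that of the small matrices $W_j$. We say that column $j$ is *closed* if $P_i\subseteq P_j$ for all $i\in P_j$, and *open* otherwise. The pattern is *transitive* if all columns are closed.

**Lemma 1.** *For any pattern, $F_\lambda=\operatorname{blockdiag}(\Sigma^{-1},F_1,\dots,F_d)$, where*
$$
F_j=W_{S_jS_j}+\begin{bmatrix}L_{jj}^{-2}&0\\0&0\end{bmatrix},\qquad
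F_j^{-1}=\tfrac12l_jl_j^\top+\begin{bmatrix}0&0\\0&W_j^{-1}\end{bmatrix}.
$$

**Theorem 1.** *Let $g=\nabla_\lambda\mathcal L$.*

*(i) For any pattern, the natural gradient update with stepsize $\rho_t$ is*
$$
\mu\leftarrow\mu+\rho_t\Sigma g_\mu,\qquad
l_j\leftarrow l_j+\rho_t\left\{\tfrac12(l_j^\top g_j)\,l_j+\begin{bmatrix}0\\W_j^{-1}\gamma_j\end{bmatrix}\right\}, \tag{2}
$$
*where all right-hand sides are evaluated at the current $\lambda$.*

*(ii) The entries of $F_j^{-1}$ are polynomials in $L$ if and only if column $j$ is closed. In that case, $W_j^{-1}=L_{P_jP_j}L_{P_jP_j}^\top$.*

*(iii) Let $G$ have the pattern of $L$, with $G_{S_j,j}=g_j$. Form $\bar{\bar H}$ from $L^\top G$ by setting entries outside the pattern to zero and halving the diagonal. If the pattern is transitive, the update of the factor is $L\leftarrow L+\rho_tL\bar{\bar H}$.*

Dense, block diagonal and arrow patterns are transitive, so (iii) recovers Theorems 1 and 4 of Tan (2021). Transitive patterns are closed under matrix products, which connects (iii) with the group approach of Lin et al. (2021). The proofs are in supplement S1.

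### 3.1. An illustration using a Markov chain

Take $d=3$, $P_1=\{2\}$ and $P_2=\{3\}$, so that column 1 is open. Let $L$ have unit diagonal, with $L_{21}=0$ and $L_{32}=a$. Then $W_1=1+a^2$, and the natural gradient for $L_{21}$ is $G_{21}/(1+a^2)$. The formula $L\bar{\bar H}$ gives $G_{21}$, which is wrong by an unbounded factor. It also places $aG_{21}$ in position $(3,1)$, outside the pattern.

A diagonal approximation can be arbitrarily poor as well. If two parents of some $j$ have correlation $\varrho>0$ under $W$, then $F_\lambda$ rescaled to unit diagonal has condition number at least $(1+\varrho)/(1-\varrho)$, by eigenvalue interlacing.

## 4. Stochastic natural gradient updates

For an open column, $W_j$ is small but can depend on all later columns of $L$. Finding every $W_j$ by triangular solves takes $O(dn)$ operations, which is quadratic in $d$ even for bounded $k_j$.

However, one draw from (1) supplies a draw from $\mathrm N(0,W_j)$ for every $j$ at once. These draws are dependent across columns, but this affects neither the mean nor the second moment in the Fisher norm, because $F_\lambda$ is block diagonal. Within a column, the bias caused by inversion is a known scalar. Define
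$$
\delta(k,m)=\frac{(m-1)(m-k-1)}{(m-k)(m-k-3)}-1,\qquad k\ge1,\quad m\ge k+4 .
$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be independent $\mathrm N(0,V)$ vectors in $\mathbb R^k$, with $V$ positive definite. For $m\ge k+2$, put $\Omega=(m-k-1)(\sum_s\xi_s\xi_s^\top)^{-1}$.*

*(i) If $m\ge k+2$, then $\mathrm E(\Omega)=V^{-1}$.*

*(ii) If $m\ge k+4$, then $\mathrm E\{(\Omega-V^{-1})V(\Omega-V^{-1})\}=\delta(k,m)V^{-1}$, and $\delta(k,m)\le(k+1)/(m-k-3)$.*

*(iii) Let $\Phi$ be any matrix function of $\xi_1,\dots,\xi_m$ with $\mathrm E(\Phi)=V^{-1}$ for all positive definite $V$, and let $\gamma\ne0$. Then $\mathrm E\|V^{1/2}(\Phi-V^{-1})\gamma\|^2$ is at least $\delta(k,m)\gamma^\top V^{-1}\gamma$ if $m\ge k+4$, and is infinite if $m\le k+3$.*

Let $k\ge1$ be an upper bound on $k_j$ over the open columns, and take $m\ge k+4$. Generate $x^{(1)},\dots,x^{(m)}$ independently from (1), and set
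$$
\Omega_j=\begin{cases}
L_{P_jP_j}L_{P_jP_j}^\top&\text{if column } j\text{ is closed},\\[1mm]
(m-k_j-1)\Big(\sum_{s=1}^m x^{(s)}_{P_j}x_{P_j}^{(s)\top}\Big)^{-1}&\text{if column } j\text{ is open}.
\end{cases} \tag{3}
$$
Let $K$ be the matrix obtained from $F_\lambda^{-1}$ in Lemma 1 by replacing each $W_j^{-1}$ with $\Omega_j$. In operation counts, a standard normal variate has unit cost.

**Theorem 2.** *Let $\epsilon=(k+1)/(m-k-3)$. The following hold for every pattern and every $\lambda$, in both parametrizations.*

*(i) $K$ is positive definite almost surely, and $\mathrm E(K)=F_\lambda^{-1}$.*

*(ii) For any fixed vector $g$,*
$$
\mathrm E\|Kg-F_\lambda^{-1}g\|_\lambda^2=\sum_{j\ \mathrm{open}}\delta(k_j,m)\,\gamma_j^\top W_j^{-1}\gamma_j\ \le\ \epsilon\,\|F_\lambda^{-1}g\|_\lambda^2 .
$$

*(iii) If $\hat g$ is a square integrable unbiased estimate of $\nabla_\lambda\mathcal L$, independent of the auxiliary draws given $\lambda$, then*
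$$
\mathrm E(K\hat g)=\widetilde\nabla_\lambda\mathcal L,\qquad
\mathrm E\|K\hat g\|_\lambda^2\le(1+\epsilon)\,\mathrm E\|F_\lambda^{-1}\hat g\|_\lambda^2 .
$$

*(iv) Generating the draws and computing $Kg$ takes $O(mn+m\sum_{j\ \mathrm{open}}k_j^2+\sum_{j\ \mathrm{closed}}k_j^2)$ operations.*

*In particular, if all $k_j\le k$, then $m=2k+4$ gives $\epsilon=1$ in $O(dk^3)$ operations.*

The number of draws does not grow with $d$, and neither $\epsilon$ nor the cost involves the condition number of $L$ or the treewidth of the pattern. The order $dk^3$ is that of one evaluation of a Vecchia likelihood. For transitive patterns, $K=F_\lambda^{-1}$ and no draws are needed, so Theorem 2 also contains Tan's updates. By Lemma 2(iii), the constant $\delta(k_j,m)$ and the threshold $k_j+4$ are best possible among rules that use only the draws $x^{(s)}_{P_j}$ and are unbiased for every positive definite $W_j$. The proofs are in supplement S2.

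Table 1 combines Theorem 2 with the reparametrization estimates of the Euclidean gradient, in the form given by Tan (2021, Theorem 2). Each iteration evaluates $\nabla_\theta\log p(y,\theta)$ once. Any other unbiased estimate may be used in steps 1 and 2.

**Table 1.** One iteration of stochastic natural gradient ascent for an arbitrary pattern.

| Step | Algorithm 1 (update $\mu$ and $C$) | Algorithm 2 (update $\mu$ and $T$) |
|---|---|---|
| 1 | Draw $z\sim\mathrm N(0,I_d)$ and set $\theta=\mu+Cz$. | Draw $z\sim\mathrm N(0,I_d)$ and set $\theta=\mu+T^{-\top}z$. |
| 2 | Set $g_\mu=\nabla_\theta h(\theta)$ and $g_j=z_j(g_\mu)_{S_j}$. | Set $g_\mu=\nabla_\theta h(\theta)$, $v=T^{-1}g_\mu$ and $g_j=-v_j(\theta-\mu)_{S_j}$. |
| 3 | Make $m$ new draws from (1) with $L=C$. | Make $m$ new draws from (1) with $L=T$. |
| 4 | Apply (2) with $\Omega_j$ in place of $W_j^{-1}$. | Apply (2) with $\Omega_j$ in place of $W_j^{-1}$. |

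### 4.1. Hierarchical models with dependent local variables

In a spatial mixed model, each local variable has a few local parents together with all $p$ global variables. The global part can be handled exactly, so that the number of draws does not depend on $p$.

**Corollary 1.** *Let $A=\{d-p+1,\dots,d\}$. Suppose that $P_j=\{j+1,\dots,d\}$ for $j\in A$, and that for $j\notin A$, $P_j$ is the disjoint union of $A$ and a set $B_j$ of at most $k$ elements, where $k\ge1$. There is a random matrix $K$, based on $2k+4$ draws, that satisfies (i) and (iii) of Theorem 2 with $\epsilon=1$, and for which $Kg$ takes $O\{d(k^3+p^2)\}$ operations.*

The matrix is given explicitly in supplement S2.3. For bounded $k$, the cost has the same order $dp^2$ as the arrow update, in which the local variables must be conditionally independent.

### 4.2. Convergence

Theorem 2(iii) supplies the two properties used in the usual analysis of stochastic gradient methods (Ghadimi and Lan, 2013). We give a stopped version of that analysis, since the eigenvalues of $F_\lambda$ are not uniformly bounded. Let $\Lambda$ be the set of $\lambda$ with all $L_{jj}>0$, and assume the following.

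**(A1)** $\mathcal L$ is twice continuously differentiable on $\Lambda$, with compact superlevel sets and maximum $\mathcal L^*$.

**(A2)** $\hat g$ is unbiased, and $\mathrm E\|\hat g\|^2$ is bounded on compact subsets of $\Lambda$.

These hold for Table 1 if $\log p(y,\theta)$ has a bounded continuous Hessian and is at most $c_1-c_2\|\theta\|^2$ for some $c_2>0$. Logistic regression with a Gaussian prior is an example.

Let $\Delta=\mathcal L^*-\mathcal L(\lambda^{(1)})>0$, fix $D>2\Delta$, and put $\Lambda_D=\{\lambda\in\Lambda:\mathcal L^*-\mathcal L(\lambda)\le D\}$. Let $\sigma^2>0$ bound $\mathrm E\|F_\lambda^{-1}\hat g\|_\lambda^2$ on $\Lambda_D$. Run $\lambda^{(t+1)}=\lambda^{(t)}+\rho K_t\hat g_t$ with fresh draws, until the first time $\tau$ at which $\lambda^{(\tau)}\notin\Lambda_D$.

**Corollary 2.** *Under (A1) and (A2), there is $\beta>0$, depending only on $\mathcal L$, the variational family and $D$, such that for every $N$ the stepsize $\rho=[2\Delta/\{(1+\epsilon)\beta\sigma^2N\}]^{1/2}$ gives $\mathrm P(\tau\le N+1)\le2\Delta/D$ and*
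$$
\mathrm E\left[\frac1N\sum_{t=1}^{\min(N,\tau-1)}\|\widetilde\nabla_\lambda\mathcal L(\lambda^{(t)})\|^2_{\lambda^{(t)}}\right]\le\left\{\frac{2(1+\epsilon)\beta\sigma^2\Delta}{N}\right\}^{1/2}.
$$

The same proof gives this bound with $\epsilon=0$ for the exact inverse. With $m=2k+4$, the unbiased update thus attains the same guarantee in twice as many iterations.

## 5. Cost of exact natural gradients

It is natural to ask whether a better formula could give the exact natural gradient at linear cost. This is possible if every column has at most one parent. Indeed, (1) gives $W_{jj}=(1+L_{ij}^2W_{ii})/L_{jj}^2$ when $P_j=\{i\}$, and $W_{jj}=L_{jj}^{-2}$ when $P_j$ is empty. We show that it is impossible with two parents.

A *program* is a finite sequence of additions, subtractions, multiplications and divisions, applied to the inputs, to arbitrary constants and to earlier results. No divisor may be identically zero. The program may be designed for the particular pattern, so preprocessing of the pattern is free.

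**Theorem 3.** *There is $c>0$ such that, for all sufficiently large $d$, some pattern with all $k_j\le2$ has the following property. Every program that computes $F_1^{-1}g_1,\dots,F_d^{-1}g_d$ from $L$ and $g_1,\dots,g_d$ uses at least $c\,d\log d$ multiplications and divisions. The same holds if the gradient is supplied in factored form, as in Table 1, by vectors $\alpha,\alpha'\in\mathbb R^d$ with $g_j=\alpha'_j\alpha_{S_j}$.*

Comparisons and pivoting do not help. An algorithm of bounded running time has finitely many branches, and one of them is followed on an open set of inputs. That branch is a program computing the same rational functions. For the patterns of Theorem 3, the unbiased estimate costs $O(d/\epsilon)$ for any $\epsilon\in(0,1]$.

The proof uses two lemmas. The first is a local form of Strassen's (1973) degree bound; see also Bürgisser et al. (1997, Chapter 8).

**Lemma 3.** *Let $f=(f_1,\dots,f_r)$ be rational functions of $(a,b)\in\mathbb C^r\times\mathbb C^{r'}$, computed by a program with $\chi$ multiplications and divisions. Suppose that $f(a,b^0)=f^0$ has $N$ distinct solutions $a$, such that $f$ is regular and $\partial f/\partial a$ is invertible at each $(a,b^0)$. Then $N\le2^\chi$.*

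**Lemma 4.** *Let $\ell\ge2$ be a power of two and $E=4\ell(\ell+1)^2$. There is a layered directed graph with $E$ edges, at most $E$ vertices, in-degrees at most two and nonnegative integer edge lengths, containing $r$ paths and $r$ edges such that*

*(i) $E/4000\le r\le E$;*

*(ii) each path runs from the first layer to the last, and is the unique shortest path between its endpoints;*

*(iii) the $r\times r$ incidence matrix $M_0$ of these paths and edges satisfies $|\det M_0|\ge(2^{-27}\ell)^{r/2}$.*

We use this graph as a pattern, and add one column for each chosen path. The natural gradient in that column reveals the entry of $W$ joining the endpoints of the path, which is a sum over all paths between them. A scaling of $L$, as in the polyhedral homotopy of Huber and Sturmfels (1995), makes the shortest path dominate. Prescribing these $r$ entries of $W$ then gives equations with at least $|\det M_0|$ nonsingular solutions, and Lemma 3 applies.

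The paths in Lemma 4 are built from consistent digital segments of the kind constructed by Christ et al. (2012). The determinant bound follows the spectral and trace methods of Chazelle (1998) and Chazelle and Lvov (2001). Bodwin et al. (2024) applied the trace method to the discrepancy of unique shortest paths. Full proofs are in supplement S3.

## 6. Conclusion

The analytic updates of Tan (2021) extend as polynomial formulas to transitive patterns and to no others. For every pattern, a few auxiliary Gaussian draws give an exactly unbiased natural gradient, at the price of a factor of at most two in the second moment. With bounded column counts the cost is linear in the dimension, which exact evaluation cannot achieve in general.

Our results are theoretical, and we have not compared the updates numerically with diagonal approximations. Theorem 3 is asymptotic, has a very small constant, and concerns a constructed pattern. It remains open where the cost of exact evaluation lies between $d\log d$ and $d^2$, and whether the cost of the unbiased estimate can be reduced to $O(dk^2)$.

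---

# Supplementary material

## S1. Exact natural gradient updates

### S1.1. Proof of Lemma 1

The squared Fisher norm of a perturbation $(\dot\mu,\dot\Sigma)$ of $\mathrm N(\mu,\Sigma)$ is
$$
\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.
$$
The second term is unchanged when $\Sigma$ and $\dot\Sigma$ are replaced by $\Sigma^{-1}$ and its perturbation. In both parametrizations, it can therefore be computed from $LL^\top$.

Perturb $L$ by a matrix $U$ with the same pattern, and let $X=L^{-1}U$, which is lower triangular. Then $(LL^\top)^{-1}(UL^\top+LU^\top)=L^{-\top}(X+X^\top)L^\top$. The second term equals
$$
\tfrac12\operatorname{tr}\{(X+X^\top)^2\}=\operatorname{tr}(X^\top X)+\operatorname{tr}(X^2)
=\sum_{j=1}^d\left(U_{S_j,j}^\top W_{S_jS_j}U_{S_j,j}+U_{jj}^2/L_{jj}^2\right). \tag{S1}
$$
This gives the form of $F_\lambda$.

To invert $F_j$, let
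$$
J_j=\begin{bmatrix}L_{jj}&0\\L_{P_j,j}&I_{k_j}\end{bmatrix}.
$$
By (1), $J_j^\top x_{S_j}=(z_j,x_{P_j}^\top)^\top$. The vector $x_{P_j}$ depends only on $z_{j+1},\dots,z_d$, so $J_j^\top W_{S_jS_j}J_j=\operatorname{blockdiag}(1,W_j)$. The first row of $J_j$ is $(L_{jj},0)$, so the remaining term of $F_j$ adds one to the first diagonal entry. Hence $J_j^\top F_jJ_j=\operatorname{blockdiag}(2,W_j)$, and
$$
F_j^{-1}=J_j\operatorname{blockdiag}(\tfrac12,W_j^{-1})J_j^\top. \tag{S2}
$$
Expanding the product gives the result. ∎

### S1.2. Proof of Theorem 1

Part (i) follows from Lemma 1.

For (ii), suppose column $j$ is closed. The equations (1) indexed by $P_j$ then involve only $x_{P_j}$, and read $L_{P_jP_j}^\top x_{P_j}=z_{P_j}$. Thus $W_j^{-1}=L_{P_jP_j}L_{P_jP_j}^\top$, and $F_j^{-1}$ is polynomial.

If column $j$ is open, choose $i\in P_j$ and $i'\in P_i\setminus P_j$. Let $L$ be the identity, except that $L_{i'i}=a$. Then $x_i=z_i-az_{i'}$, and all other entries of $x$ equal those of $z$. As $i'\notin P_j$, the matrix $W_j$ is diagonal. So $F_j^{-1}$ has an entry $1/(1+a^2)$, which is not a polynomial in $a$.

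For (iii), column $j$ of $\bar{\bar H}$ is supported on $S_j$, where it equals $\operatorname{blockdiag}(\tfrac12,I)L_{S_jS_j}^\top g_j$. Since $S_i\subseteq S_j$ for $i\in S_j$, column $j$ of $L\bar{\bar H}$ is also supported on $S_j$. There it equals
$$
L_{S_jS_j}\begin{bmatrix}\frac12&0\\0&I\end{bmatrix}L_{S_jS_j}^\top g_j
=\left(\tfrac12l_jl_j^\top+\begin{bmatrix}0&0\\0&L_{P_jP_j}L_{P_jP_j}^\top\end{bmatrix}\right)g_j=F_j^{-1}g_j .\qquad∎
$$

## S2. Stochastic natural gradient updates

### S2.1. Proof of Lemma 2

First take $V=I_k$. Let $X$ be the $m\times k$ matrix with rows $\xi_s^\top$, and put $S=X^\top X$. By orthogonal invariance, $\mathrm E(S^{-1})$ and $\mathrm E(S^{-2})$ are multiples of $I_k$ whenever their first diagonal entries are finite.

Regress the first column of $X$ on the remaining columns $X_2$. The residual sum of squares $R$ has distribution $\chi^2_{m-k+1}$, and is independent of the coefficient vector $b$. By block inversion, the first column of $S^{-1}$ is $(1,-b^\top)^\top/R$. As $\mathrm E(1/R)=1/(m-k-1)$, we have $\mathrm E(\Omega)=I_k$.

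Given $X_2$, $b\sim\mathrm N\{0,(X_2^\top X_2)^{-1}\}$. The mean just found, applied in dimension $k-1$, gives $\mathrm E\|b\|^2=(k-1)/(m-k)$. For $m\ge k+4$, it follows that
$$
\mathrm E(S^{-2})_{11}=\mathrm E(R^{-2})\,(1+\mathrm E\|b\|^2)=\frac1{(m-k-1)(m-k-3)}\cdot\frac{m-1}{m-k}.
$$
Hence $\mathrm E\{(\Omega-I_k)^2\}=\delta(k,m)I_k$. Moreover,
$$
\delta(k,m)=\frac{(k+1)(m-k)-(k-1)}{(m-k)(m-k-3)}\le\frac{k+1}{m-k-3}.
$$
For general $V$, we have $\Omega=V^{-1/2}\Omega_0V^{-1/2}$, where $\Omega_0$ is formed from the standard normal vectors $V^{-1/2}\xi_s$. This proves (i) and (ii).

Part (iii) is the Lehmann–Scheffé argument. If $m<k+3$, add unused draws so that $m=k+3$. As $V$ varies, the draws form a full rank exponential family, so $S=\sum_s\xi_s\xi_s^\top$ is complete and sufficient. By (i), $\mathrm E(\Phi\mid S)=\Omega$ almost surely. Jensen's inequality gives
$$
\mathrm E\|V^{1/2}(\Phi-V^{-1})\gamma\|^2\ge\mathrm E\|(\Omega_0-I_k)V^{-1/2}\gamma\|^2 .
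$$
For $m\ge k+4$, the right side equals $\delta(k,m)\gamma^\top V^{-1}\gamma$. For $m=k+3$, it is infinite by orthogonal invariance, because $R\sim\chi_4^2$ and $\mathrm E(R^{-2})=\infty$. ∎

### S2.2. Proof of Theorem 2

For closed $j$, $\Omega_j=W_j^{-1}$ by Theorem 1. For open $j$, the vectors $x_{P_j}^{(1)},\dots,x_{P_j}^{(m)}$ are independent $\mathrm N(0,W_j)$. Thus $\Omega_j$ is positive definite almost surely, and has mean $W_j^{-1}$ by Lemma 2. Block $j$ of $K$ is (S2) with $\Omega_j$ in place of $W_j^{-1}$, which proves (i).

The vector $Kg-F_\lambda^{-1}g$ vanishes except in the off-diagonal coordinates of open columns, where it equals $(\Omega_j-W_j^{-1})\gamma_j$. As $F_\lambda$ is block diagonal and the lower right block of $F_j$ is $W_j$,
$$
\|Kg-F_\lambda^{-1}g\|_\lambda^2=\sum_{j\ \mathrm{open}}\gamma_j^\top(\Omega_j-W_j^{-1})W_j(\Omega_j-W_j^{-1})\gamma_j. \tag{S3}
$$
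Each term involves only one column, so Lemma 2(ii) gives the equality in (ii). The inequality follows from $\delta(k_j,m)\le\epsilon$ and
$$
\sum_j\gamma_j^\top W_j^{-1}\gamma_j\le g^\top F_\lambda^{-1}g=\|F_\lambda^{-1}g\|_\lambda^2 .
$$

For (iii), independence gives $\mathrm E(K\hat g\mid\hat g)=F_\lambda^{-1}\hat g$. Hence $K\hat g$ is unbiased, and
$$
\mathrm E\|K\hat g\|_\lambda^2=\mathrm E\|F_\lambda^{-1}\hat g\|_\lambda^2+\mathrm E\|K\hat g-F_\lambda^{-1}\hat g\|_\lambda^2 .
$$
The last term is bounded by applying (ii) conditionally on $\hat g$.

For (iv), the draws take $O(mn)$ operations. The product $\Sigma g_\mu$ needs two sparse triangular products or solves, and together with the terms $(l_j^\top g_j)l_j$ it takes $O(n)$. A closed column needs two matrix–vector products of order $k_j$. An open column needs $O(mk_j^2)$ operations to form the sum in (3), and $O(k_j^3)$ to solve one linear system, where $k_j<m$. ∎

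### S2.3. Proof of Corollary 1

The columns in $A$ are closed, and are treated as in (3). Let $R$ consist of the $p$ columns of $L^{-\top}$ indexed by $A$, and put $\eta=x-Rz_A$. Then $\eta$ is independent of $z_A$, and is generated by solving (1) with $z_A$ set to zero. Also, $z_A=L_{AA}^\top x_A$.

For $j\notin A$, let $R_j$ be the rows of $R$ indexed by $B_j$. The invertible matrix
$$
Q_j=\begin{bmatrix}I&-R_jL_{AA}^\top\\0&L_{AA}^\top\end{bmatrix}
$$
maps $x_{P_j}$ to $(\eta_{B_j}^\top,z_A^\top)^\top$. With $V_j=\operatorname{Cov}(\eta_{B_j})$, we therefore have
$$
Q_jW_jQ_j^\top=\operatorname{blockdiag}(V_j,I_p),\qquad W_j^{-1}=Q_j^\top\operatorname{blockdiag}(V_j^{-1},I_p)Q_j .
$$
Define $\Omega_j$ by replacing $V_j^{-1}$ in the last expression with the estimate $\Omega_j'$ of Lemma 2, formed from $m=2k+4$ draws of $\eta$. No replacement is needed if $B_j$ is empty. Then $\Omega_j$ is positive definite almost surely and is unbiased for $W_j^{-1}$. Form $K$ from these matrices as before.

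Let $\zeta_j$ be the first block of $Q_j\gamma_j$. The contribution of column $j$ to the squared error, computed as in (S3), is
$$
\zeta_j^\top(\Omega_j'-V_j^{-1})V_j(\Omega_j'-V_j^{-1})\zeta_j .
$$
By Lemma 2, its mean is at most $\zeta_j^\top V_j^{-1}\zeta_j\le\gamma_j^\top W_j^{-1}\gamma_j$. Parts (i) and (iii) of Theorem 2 now follow as in S2.2, with $\epsilon=1$.

Here $n=O\{d(k+p)\}$. Finding $R$ and the draws takes $O\{(p+m)n\}$ operations, and each column takes a further $O(k^3+kp+p^2)$. The total is $O\{d(k^3+p^2)\}$. ∎

### S2.4. Proof of Corollary 2

Let $\varphi=\mathcal L^*-\mathcal L$ on $\Lambda_D$, and $\varphi=D$ everywhere else. We first show that, for some $\beta$,
$$
\varphi(\lambda+u)\le\varphi(\lambda)-u^\top\nabla_\lambda\mathcal L+\tfrac\beta2\|u\|_\lambda^2\qquad\text{for all }\lambda\in\Lambda_D\text{ and all }u. \tag{S4}
$$
By (S1), $\|u\|_\lambda^2\ge2\sum_j(U_{jj}/L_{jj})^2$, where $U$ is the part of $u$ that perturbs $L$. So $\{\lambda+u:\lambda\in\Lambda_D,\ \|u\|_\lambda\le1\}$ is a compact subset of $\Lambda$. The Hessian of $\mathcal L$ is bounded on this set, the Fisher and Euclidean norms are uniformly equivalent on $\Lambda_D$, and $\varphi\le\mathcal L^*-\mathcal L$ on $\Lambda$. Taylor's theorem thus gives (S4) for $\|u\|_\lambda\le1$. For $\|u\|_\lambda>1$, the right side of (S4) is at least $D$ once $\beta\ge2(D+\sup_{\Lambda_D}\|\widetilde\nabla_\lambda\mathcal L\|_\lambda)$.

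On the event $t<\tau$, apply (S4) with $u=\rho K_t\hat g_t$, and take conditional expectations using Theorem 2(iii). Summing over $t\le N$ gives
$$
\mathrm E\,\varphi(\lambda^{(\min(N+1,\tau))})+\rho\,\mathrm E\sum_{t=1}^{\min(N,\tau-1)}\|\widetilde\nabla_\lambda\mathcal L(\lambda^{(t)})\|_{\lambda^{(t)}}^2\le\Delta+\tfrac12N\rho^2(1+\epsilon)\beta\sigma^2=2\Delta .
$$
Both terms on the left are nonnegative, and the first is at least $D\,\mathrm P(\tau\le N+1)$. The two bounds follow. ∎

## S3. Lower bound for exact natural gradients

### S3.1. Proof of Lemma 3

By the inverse function theorem, $\Psi(a,b)=(f(a,b),b)$ maps disjoint neighbourhoods $\mathcal U_1,\dots,\mathcal U_N$ of the given points biholomorphically onto a common neighbourhood $\mathcal U$ of $(f^0,b^0)$. The inputs at which the program divides by zero lie in a proper algebraic set $Z$. Each $\Psi(\mathcal U_i\cap Z)$ has measure zero, so we may choose $(f^1,b^1)\in\mathcal U$ outside all of them.

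Fix $b=b^1$, and introduce an unknown $w_i$ for the result of the $i$th multiplication or division. Every intermediate result is affine in $(a,w)$. The $i$th such operation gives an equation $w_i=A_iB_i$ or $w_iB_i=A_i$, where $A_i$ and $B_i$ are affine in $a,w_1,\dots,w_{i-1}$. The condition $f=f^1$ gives $r$ affine equations.

Each of the $N$ preimages of $(f^1,b^1)$ yields a solution of this system. Near it, no divisor vanishes, so $w$ is determined by $a$, and $f(\cdot,b^1)$ is injective. The solution is therefore isolated. By Bézout's inequality, the number of isolated solutions of a square polynomial system is at most the product of the degrees, which here is at most $2^\chi$. ∎

### S3.2. Proof of Lemma 4

*The graph.* Let $\pi$ be the permutation of $\{0,\dots,\ell-1\}$ that reverses the $\log_2\ell$ binary digits. The vertices are $(s,y)$, with $0\le s\le2\ell$ and $y\in(\mathbb Z/(\ell+1)\mathbb Z)^2$. Let $e_0$ and $e_1$ be the two unit vectors. For $s=2i+c$, with $0\le i<\ell$ and $c\in\{0,1\}$, the edges of step $s$ are
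$$
(s,y)\to(s+1,y)\ \text{ of length }0,\qquad (s,y)\to(s+1,y+e_c)\ \text{ of length }\pi(i).
$$
There are $E$ edges and $(2\ell+1)(\ell+1)^2\le E$ vertices. Each vertex outside the first layer has two incoming edges.

Let $w=(w_0,w_1)\in\{0,\dots,\ell-1\}^2$. A path from $(0,y)$ to $(2\ell,y+w)$ moves between $0$ and $\ell$ times in direction $c$, and hence exactly $w_c$ times. There is therefore a unique shortest such path $\Gamma(y,w)$, which moves at step $2i+c$ if and only if $\pi(i)<w_c$.

Let $M$ be the incidence matrix of these $Q=\ell^2(\ell+1)^2=\ell E/4$ paths against the $E$ edges. Each path has $2\ell$ edges, so
$$
\operatorname{tr}(M^\top M)=2\ell Q=\ell^2E/2. \tag{S5}
$$

*Overlaps.* Fix $\Gamma=\Gamma(y,w)$ and steps $s\le t$, and put $\nu=t-s+1$. We claim that at most $(12\ell/\nu)^2$ of the paths $\Gamma'=\Gamma(y',w')$ share the edges of $\Gamma$ at both steps. Given $w'$, a shared edge determines $y'$, so it is enough to count $w'$. The claim is clear for $\nu=1$.

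Let $\nu\ge2$. A subpath of a unique shortest path is itself uniquely shortest, so $\Gamma$ and $\Gamma'$ agree at all steps from $s$ to $t$. Let $2^a$ be the largest power of two not exceeding $\lfloor\nu/2\rfloor$, so that $\nu/4<2^a\le\ell$. For each $c$, the common steps include $2i+c$ for $2^a$ consecutive values of $i$.

These values cover all residues modulo $2^a$. If $\{0,\dots,\ell-1\}$ is divided into $2^a$ consecutive blocks of equal size, their images $\pi(i)$ therefore meet every block. As the paths agree, none of these images lies in $[\min(w_c,w_c'),\max(w_c,w_c'))$. Hence $w_c'$ lies in the block of $w_c$ or an adjacent block. This leaves at most $3\ell/2^a<12\ell/\nu$ choices for each $c$, and proves the claim.

At most $4\ell$ ordered pairs of steps have $|t-s|+1=\nu$. Writing $|\Gamma\cap\Gamma'|$ for the number of shared edges,
$$
\sum_{\Gamma'}|\Gamma\cap\Gamma'|^2\le4\ell\sum_{\nu\ge1}\frac{144\ell^2}{\nu^2}<1000\ell^3 .
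$$
Summing over $\Gamma$ gives
$$
\operatorname{tr}\{(M^\top M)^2\}\le1000\ell^3Q=250\ell^4E. \tag{S6}
$$

*A large minor.* Let $r$ be the number of eigenvalues of the $E\times E$ matrix $M^\top M$ that are at least $\ell^2/4$. By (S5), these eigenvalues sum to at least $\ell^2E/4$. The Cauchy–Schwarz inequality and (S6) give $\ell^4E^2/16\le250\,r\ell^4E$. Hence $r\ge E/4000$.

By the Cauchy–Binet formula, the sum of squares of all $r\times r$ minors of $M$ is the $r$th elementary symmetric function of the eigenvalues of $M^\top M$. It is therefore at least $(\ell^2/4)^r$. The number of such minors is
$$
\binom Qr\binom Er\le\left(\frac{\mathrm e^2QE}{r^2}\right)^r\le\left\{(4000\,\mathrm e)^2\,\frac\ell4\right\}^r\le\left(2^{27}\,\frac\ell4\right)^r .
$$
Some minor thus has square at least $(2^{-27}\ell)^r$. Its rows and columns are the required paths and edges. ∎

### S3.3. Proof of Theorem 3

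*The pattern.* Given a large $d$, let $\ell$ be the largest power of two with $2E\le d$. Doubling $\ell$ multiplies $E$ by at most eight, so $E>d/16$ and $\ell$ is of order $d^{1/3}$. Take the graph of Lemma 4, with chosen paths $\Gamma_1,\dots,\Gamma_r$ and chosen edge set $\mathcal J$. Let $\Gamma_j$ run from $u_j$ to $v_j$.

Assign an index to each vertex, and let its parents be its in-neighbours. Add indices $j=1,\dots,r$ with $P_j=\{u_j,v_j\}$. Number these first, followed by the layers $2\ell,\dots,0$, so that every parent has a larger index than its child. This uses at most $2E$ indices, and the rest are left isolated. All columns have at most two parents. For an edge $e$ from $i$ to $i'$, write $L_e=L_{ii'}$.

*Recovering entries of $W$.* Suppose a program with $\chi$ multiplications and divisions computes the natural gradient. Fix $j\le r$, write $u=u_j$ and $v=v_j$, and let $\gamma_{ju},\gamma_{jv}$ be the entries of $\gamma_j$. Let $\omega=F_j^{-1}g_j$, with entries indexed by $S_j$. By Lemma 1, the entries of $W_j^{-1}\gamma_j$ are
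$$
Y_i=\omega_i-L_{ij}\,\omega_j/L_{jj},\qquad i\in\{u,v\}.
$$
Four further multiplications and divisions therefore give
$$
f_j=-\frac{Y_u}{Y_v}=\frac{W_{uv}\gamma_{jv}-W_{vv}\gamma_{ju}}{W_{uu}\gamma_{jv}-W_{uv}\gamma_{ju}}. \tag{S7}
$$
So $f=(f_1,\dots,f_r)$ is computed with at most $\chi+4r$ such operations. As (S7) is an identity of rational functions, we may now allow complex inputs.

Set all diagonal entries of $L$ to one, and the off-diagonal entries of columns $1,\dots,r$ to zero. Take $g_j=\alpha_j'\alpha_{S_j}$, where all $\alpha_j'=1$ and $\alpha$ is the indicator of the last layer. This choice is available in both input formats, and gives $\gamma_{ju}=0$ and $\gamma_{jv}=1$. Since $u$ has no parents, $W_{uu}=1$, and the denominator of (S7) equals one.

The entries of $W$ are polynomials in the entries of $L$ and the reciprocals of its diagonal entries. Hence $f$ is regular at every such input, whatever the values $L_e$. Expanding (1), with $x_u=z_u$, shows that at these inputs
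$$
f_j=W_{u_jv_j}=\sum_{\Gamma:\,u_j\to v_j}\ \prod_{e\in\Gamma}(-L_e),
$$
where the sum is over all directed paths from $u_j$ to $v_j$.

*Counting solutions.* Let $|e|$ and $|\Gamma|$ denote the lengths of edges and paths. Put $L_e=-t^{|e|}a_e$, with $a_e=1$ for $e\notin\mathcal J$. Lengths are integers and $\Gamma_j$ is uniquely shortest, so
$$
t^{-|\Gamma_j|}f_j=\prod_{e\in\mathcal J}a_e^{(M_0)_{je}}+t\,R_j(a,t) \tag{S8}
$$
for a polynomial $R_j$ in $t$ and $a=(a_e)_{e\in\mathcal J}$.

Set the right side of (S8) equal to one for every $j$. At $t=0$, this system has the $|\det M_0|$ distinct solutions
$$
a_e=\exp(2\pi\mathrm i\,\phi_e),\qquad\phi\in(M_0^{-1}\mathbb Z^r)/\mathbb Z^r .
$$
The Jacobian at each is $M_0\operatorname{diag}(1/a_e)$, which is invertible. By the implicit function theorem, these solutions persist for all sufficiently small $t\ne0$, and remain distinct and nonsingular.

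Fix such a $t$. The equations $f_j=t^{|\Gamma_j|}$ then have at least $|\det M_0|$ nonsingular solutions in the $r$ inputs $(L_e)_{e\in\mathcal J}$, with all other inputs held fixed. Lemmas 3 and 4 give
$$
\chi+4r\ge\log_2|\det M_0|\ge\frac r2(\log_2\ell-27).
$$
Thus $\chi\ge\frac r2(\log_2\ell-35)$. Since $r\ge d/64000$ and $\log_2\ell=\frac13\log_2d+O(1)$, we obtain $\chi\ge c\,d\log d$ for all sufficiently large $d$. ∎
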